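\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\boldsymbol{F}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pth}{P_{\mathrm{th}}}

\begin{document}
\title{Delay-Optimal Threshold Scheduling\\ by Sorting Marginal Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the tradeoff between average delay and average power for a transmitter with Bernoulli batch arrivals, a convex power cost, and a finite buffer that must not overflow. A whole batch can be sent in one timeslot. The main theorem of Chen, Chen, Lee, and Shroff for this model says that every feasible power constraint admits a delay-optimal threshold policy that randomizes in at most one state. We give a short, self-contained proof. The marginal costs of sending and of keeping packets are sorted into one list, and the order of the list is the policy. The costs of keeping are the fixed point of a monotone contraction. As the price of delay falls, they pass the costs of sending, and each exchange alters the policy in at most one state. This yields the theorem together with the convex, piecewise linear tradeoff curve, using only Banach's fixed point theorem and basic facts about finite Markov chains. An exact example shows that the assertion on neighbouring vertices used in the original proof fails as literally stated. The new proof does not need it.
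\end{abstract}
\begin{IEEEkeywords}
Delay-power tradeoff, Threshold policy, Constrained Markov Decision Process, Queueing, Marginal cost, Contraction mapping.
\end{IEEEkeywords}

\section{Introduction}
A wireless terminal should deliver its data quickly and spend little energy. These goals compete, since power is typically convex in the transmission rate: a burst is cheaper to send when it is spread over several timeslots, but its packets then wait longer. One expects the best scheduler to raise its rate step by step as the backlog grows.

This tradeoff was studied by dynamic programming in \cite{collins,berry}. Once the power constraint is replaced by a Lagrange multiplier, monotonicity of an optimal policy is usually derived from convexity of the value function; see, for example, \cite{agarwal}. For a Constrained Markov Decision Process (CMDP) with one constraint, the results of \cite{beutler,sennott} give, under recurrence hypotheses, an optimal policy that randomizes between two deterministic ones. To combine these two lines of work, one needs the average-cost optimality theory, a check of those hypotheses, and a way of breaking ties that leaves both policies threshold-based and different in only one state.

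Chen, Chen, Lee, and Shroff \cite[Theorem 4]{chen} stated the resulting structure for Bernoulli batch arrivals and a general convex power cost. Their proof reduces the problem to stationary policies and then to unichains, and treats the relaxed problem by a nested induction along policy iteration. It then uses a matrix series and a classification of plane polygons to argue that neighbouring vertices of the tradeoff curve come from policies differing in one state. The same plan is followed for i.i.d.\ arrivals in \cite{chen2}. The study of Markovian arrivals in \cite{zhao} obtains the feasible region from a linear program, and keeps the assertion on neighbouring vertices.

In this paper, we prove the theorem of \cite{chen} by following one sorted list as the multiplier varies. The policies read from the list are threshold-based and unichain by construction, and consecutive ones differ in at most one state. A telescoping sum compares them directly with all history-dependent policies. We therefore need neither reduction, no optimality or convergence theorem for decision processes, no duality theorem, and no description of the feasible region. Strict convexity is not required, and the initial state is arbitrary. The argument also closes a gap, because the assertion on neighbouring vertices can fail when two thresholds move at the same multiplier.

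The separate devices are known. Differences of the relative value function serve as the unknowns in \cite{george}, and the backlog left after transmission is used as a state in \cite{fu}. Infimal convolution of convex functions is classically computed by merging slopes \cite{tsengluo,girard}. Weighted maximum norms are a standard tool for transient decision processes \cite{tseng}, and sweeping a multiplier through nested policies is the idea behind indexability \cite{whittle}. The telescoping argument and the mixing of stationary distributions are textbook techniques \cite{puterman,altman}. Our contribution is the observation that the sorted marginal costs of this undiscounted problem satisfy a monotone contraction, and that this one fact gives the constrained theorem. None of the cited results is assumed below.

Section II fixes the model. Section III solves the relaxed problem, and Section IV proves the main theorem and its corollaries. Section V presents the example, and Section VI concludes. The proof of the main theorem does not use Section V or the appendices.

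\section{System Model}
The model is that of \cite{chen}. The buffer holds $Q$ packets, and at most $S$ packets can be sent per timeslot. At the end of each timeslot, independently of the past, a batch of $A$ packets arrives with probability $\alpha$. We assume $0<\alpha\le1$ and $1\le A\le\min\{S,Q\}$, and write $B=Q-A$. The queue length obeys
\begin{align}
q[n+1]=q[n]-s[n]+Aa[n],
\end{align}
where $a[n]\in\{0,1\}$ indicates an arrival. The action $s[n]\in\{0,\dots,S\}$ must satisfy $0\le q[n]-s[n]\le B$, which excludes underflow and overflow. Sending $s$ packets costs power $P_s$, which is increasing and convex with $P_0=0$. Thus the marginal costs $c_k=P_k-P_{k-1}$ satisfy
\begin{align}
c_1\le c_2\le\dots\le c_S.
\end{align}

A policy $\gamma$ may be randomized and may depend on the whole history. For a given initial state, its average power and average queue length are
\begin{align}
P_\gamma=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\E\{P_{s[n]}\},\qquad
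L_\gamma=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\E\{q[n]\}.
\end{align}
A stationary policy defines a finite Markov chain, so for it both limits exist. The average delay is $D_\gamma=L_\gamma/(\alpha A)$, and we write $Z_\gamma=(P_\gamma,D_\gamma)$. The CMDP is
\begin{align}
\min_\gamma\ D_\gamma\quad\text{s.t.}\quad P_\gamma\le\Pth.
\label{eqn_cmdp}
\end{align}
The optimal tradeoff curve is the graph of its value $D^*(\Pth)$.

\subsection{Threshold-Based Policies}
A stationary policy $\F$ is \emph{threshold-based with at most one randomized state} if there are integers $-1=q_{\F}(-1)<q_{\F}(0)\le\dots\le q_{\F}(S)=Q$ and $0\le s^*<S$ such that, in state $q$, it sends
\begin{align}
\begin{cases}
s\text{ packets} & \text{if } q_{\F}(s-1)<q\le q_{\F}(s)\text{ and }q\ne q_{\F}(s^*),\\
s^*\text{ or }s^*+1\text{ packets} & \text{if } q=q_{\F}(s^*).
\end{cases}
\label{eqn_form}
\end{align}
The choice in the second line is made with fixed probabilities, possibly $0$ and $1$. This is the form in \cite[Theorem 4]{chen}. A deterministic policy whose action $s_{\F}(q)$ is nondecreasing has this form, with $s^*=0$ and
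\begin{align}
q_{\F}(s)=\max\{q: s_{\F}(q)\le s\}.
\label{eqn_thresholds}
\end{align}

\subsection{The Greedy Policy and Two Degenerate Cases}
The greedy policy $\G$ sends $\min\{q,S\}$ packets. By induction on $n$, it minimizes every $q[n]$ on every arrival sequence, so it minimizes the delay. If $B=0$, it is the only policy. If $\alpha=1$, its queue length is eventually constant, so $P_{\G}=P_A$. Every policy then sends $A$ packets per timeslot on average, and has power at least $P_A$ by Jensen's inequality. In both cases $\G$ solves \eqref{eqn_cmdp} whenever that problem is feasible. Unless stated otherwise, we now assume $B\ge1$ and $0<\alpha<1$.

\section{Threshold-Based Policies for the Lagrangian Relaxation}
In this section we minimize $P_\gamma+\theta L_\gamma$ for a price $\theta\ge0$. Each packet in the buffer is either sent or kept. Sending a $k$th packet costs $c_k$, and we look for the cost $d_y$ of keeping a $y$th packet. Let
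\begin{align*}
\mathcal K=\{d\in\mathbb R^B: c_1\le d_1\le\dots\le d_B\}.
\end{align*}
For $d\in\mathcal K$, let $m_1(d)\le\dots\le m_{S+B}(d)$ be the numbers $c_1,\dots,c_S,d_1,\dots,d_B$ in sorted order. A buffer with $q$ packets should take the $q$ cheapest options, so $m_q$ is the marginal cost of its last packet. The $y$th kept packet pays $\theta$ and then becomes the marginal packet of a queue of length $y$ or $y+A$. This suggests the equation $d=T_\theta d$, where
\begin{align}
(T_\theta d)_y=\theta+(1-\alpha)\,m_y(d)+\alpha\,m_{y+A}(d),\qquad 1\le y\le B.
\label{eqn_T}
\end{align}

\begin{lemma}
For every $\theta\ge0$, the map $T_\theta$ has a unique fixed point $d(\theta)$ in $\mathcal K$. It is continuous in $\theta$, and
\begin{align}
d_y(\theta')\ge d_y(\theta)+\theta'-\theta\qquad\text{for all $y$ and all }\theta'\ge\theta.
\label{eqn_mono}
\end{align}
\label{lemma_fixed}
\end{lemma}
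\begin{IEEEproof}
Since $c_1=m_1\le m_2\le\cdots$, the map $T_\theta$ sends the closed set $\mathcal K$ into itself. Put $v_y=1-(1-\alpha)^y$, so that $0=v_0<v_1<\dots<v_B<1$, and let $\|d\|=\max_{1\le y\le B}|d_y|/v_y$.

The $j$th smallest entry of a list is nondecreasing in every entry, and it changes by at most the largest change of an entry. Moreover, $m_y(d)$ is unaffected by deleting $d_y,\dots,d_B$ from the list, because the $y$ entries $c_1,d_1,\dots,d_{y-1}$ do not exceed them. Hence, for $d,d'\in\mathcal K$ and $\varepsilon=\alpha(1-\alpha)^B>0$,
\begin{align*}
|(T_\theta d)_y-(T_\theta d')_y|
\le\big[(1-\alpha)v_{y-1}+\alpha v_B\big]\|d-d'\|
=(v_y-\varepsilon)\|d-d'\|.
\end{align*}
As $v_y-\varepsilon\le(1-\varepsilon)v_y$, the map is a contraction with modulus $1-\varepsilon$, and Banach's theorem gives $d(\theta)$. With $\boldsymbol 1=(1,\dots,1)$, continuity follows from
\begin{align*}
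\|d(\theta')-d(\theta)\|\le|\theta'-\theta|\,\|\boldsymbol 1\|+(1-\varepsilon)\|d(\theta')-d(\theta)\|.
\end{align*}
Finally, iterate $T_{\theta'}$ starting from $d(\theta)$. The first step adds $\theta'-\theta\ge0$ to each coordinate. Since $T_{\theta'}$ preserves the coordinatewise order, no later step decreases a coordinate. The iterates converge to $d(\theta')$, which proves \eqref{eqn_mono}.
\end{IEEEproof}

A \emph{merge} is an arrangement of the symbols $c_1,\dots,c_S,d_1,\dots,d_B$ in a row that begins with $c_1$ and keeps each of the two families in index order. It is \emph{$\theta$-sorted} if the row is nondecreasing when $d=d(\theta)$. A $\theta$-sorted merge exists because $d(\theta)\in\mathcal K$. We regard a merge $\F$ as the deterministic policy
\begin{align}
s_{\F}(q)=\text{the number of $c$'s among the first $q$ symbols},\qquad 0\le q\le Q.
\label{eqn_merge}
\end{align}
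This action is allowed, since $q-s_{\F}(q)$ counts $d$'s and so lies between $0$ and $B$. It is immediate that
\begin{align}
s_{\F}(q+1)-s_{\F}(q)\in\{0,1\},\qquad s_{\F}(q)\ge1\ \text{ for }q\ge1.
\label{eqn_steps}
\end{align}
In particular, every merge is threshold-based.

\begin{theorem}
Let $\theta\ge0$ and let $\F$ be a $\theta$-sorted merge. There is a number $\rho(\theta)$, depending on $\theta$ but not on $\F$, such that for every policy $\gamma$ and every initial state,
\begin{align}
P_\gamma+\theta L_\gamma\ \ge\ \rho(\theta)\ =\ P_{\F}+\theta L_{\F}.
\label{eqn_support}
\end{align}
\label{theorem_relaxed}
\end{theorem}
\begin{IEEEproof}
With $d=d(\theta)$, put $g(y)=d_1+\dots+d_y$ and $h(q)=m_1+\dots+m_q$. For an allowed action $s$ in state $q$, the number $P_s+g(q-s)$ is a sum of $q$ entries of the list, while $h(q)$ is the sum of the $q$ smallest. Therefore
\begin{align}
\Delta(q,s)=P_s+g(q-s)-h(q)\ge0,\qquad \Delta(q,s_{\F}(q))=0.
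\label{eqn_slack}
\end{align}
Adding the first $y$ coordinates of $d=T_\theta d$ gives
\begin{align*}
g(y)=\theta y+(1-\alpha)h(y)+\alpha\big[h(y+A)-h(A)\big],\qquad 0\le y\le B.
\end{align*}
Set $\rho(\theta)=\alpha[\theta A+h(A)]$. The last identity says that, given the history up to the choice of $s[n]$, the expectation of $\theta q[n+1]+h(q[n+1])$ is $g(q[n]-s[n])+\rho(\theta)$. So every policy satisfies
\begin{align}
\E\big\{P_{s[n]}+\theta q[n+1]\big\}
=\rho(\theta)+\E\big\{h(q[n])-h(q[n+1])\big\}+\E\big\{\Delta(q[n],s[n])\big\}.
\label{eqn_drift}
\end{align}
Average over $n=1,\dots,N$ and let $N\to\infty$. The terms in $h$ telescope, and both $h$ and $q[n]$ are bounded. Thus \eqref{eqn_slack} gives \eqref{eqn_support}.
\end{IEEEproof}

By \eqref{eqn_steps}, this provides the deterministic threshold policy of \cite[Theorem 2]{chen}. The multiplier there is $\eta=1/\theta$, and the case $\eta=0$ is solved by $\G$.

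\section{Threshold-Based Policies for the CMDP}
We now lower $\theta$ from infinity to zero, record the sorted merges, and interpolate between consecutive ones.

\subsection{Changing One State at a Time}
\begin{lemma}
There are merges $\F_0,\dots,\F_J$ and prices $\theta_1\ge\dots\ge\theta_J>0$, with $0\le J\le B(S-1)$, such that\newline
1) $\F_0=\G$ as a policy, and $\F_J$ is $0$-sorted;\newline
2) $\F_{i-1}$ and $\F_i$ are both $\theta_i$-sorted;\newline
3) passing from $\F_{i-1}$ to $\F_i$ either lowers the action by one in a single state or leaves the policy unchanged.
\label{lemma_chain}
\end{lemma}
\begin{IEEEproof}
Call $\theta>0$ critical if $d_y(\theta)=c_k$ for some $y$ and $k$. By \eqref{eqn_mono}, each pair $(y,k)$ gives at most one critical price. It gives none if $k=1$, since $d_y(\theta)\ge c_1+\theta$. The critical prices thus cut $(0,\infty)$ into finitely many open intervals. By continuity, no difference $d_y(\theta)-c_k$ changes sign within an interval. So one merge is sorted throughout the interval, and also at its finite endpoints. On the unbounded interval all $c$'s come first, which gives $\G$. The merge of the lowest interval is $0$-sorted.

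Let $\theta$ be critical. The merges of the intervals just above and just below it are both $\theta$-sorted, so they differ only within blocks of symbols having equal values at $\theta$. In each block, by \eqref{eqn_mono}, the upper merge has the $c$'s first and the lower merge has the $d$'s first. Pass from the upper merge to the lower one by repeatedly replacing an adjacent pair $c_k\,d_y$ within a block by $d_y\,c_k$. All rows obtained are $\theta$-sorted merges. By \eqref{eqn_merge}, an exchange in positions $q$ and $q+1$ lowers the action in state $q$ by one if $q\le Q$, and changes no other action. List these exchanges for all critical prices in decreasing order. Each pair $(y,k)$ with $k\ge2$ occurs at most once.
\end{IEEEproof}

\begin{lemma}
Let $\F$ and $\F'$ be deterministic stationary policies that agree outside a state $q^*$ and send at least one packet whenever $q\ge1$. For every $t\in[0,1]$, some stationary randomization between their actions in $q^*$ attains $(1-t)Z_{\F}+tZ_{\F'}$. This point does not depend on the initial state.
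\label{lemma_mix}
\end{lemma}
\begin{IEEEproof}
Under any such randomization, including $\F$ and $\F'$ themselves, $Q$ timeslots without arrivals empty the buffer. So the chain has a unique stationary distribution, which determines the averages from every initial state. Let $\pi$ and $\pi'$ be those of $\F$ and $\F'$, and put $\pi_t=(1-t)\pi+t\pi'$. In state $q^*$, follow $\F'$ with probability $t\pi'(q^*)/\pi_t(q^*)$, reading $0/0$ as $0$. If the state has law $\pi_t$, then the law of the state-action pair is the mixture, with weights $1-t$ and $t$, of its stationary laws under $\F$ and $\F'$. Hence the next state again has law $\pi_t$, and both averages are mixed with the same weights.
\end{IEEEproof}

\subsection{The Optimal Policy}
\begin{theorem}
Let $0<\alpha\le1$ and $1\le A\le\min\{S,Q\}$, and let $P_s$ be increasing and convex with $P_0=0$. Whenever \eqref{eqn_cmdp} is feasible, it is solved by a stationary policy of the form \eqref{eqn_form} with $q_{\F}(0)=0$. The same policy is optimal from every initial state, among all randomized history-dependent policies.
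\label{theorem_main}
\end{theorem}
\begin{IEEEproof}
Section II-B covers $\alpha=1$ and $B=0$. Otherwise, take the merges of Lemma~\ref{lemma_chain}. Theorem~\ref{theorem_relaxed} with $\theta=0$ shows that $\F_J$ has the least possible power, so feasibility means $\Pth\ge P_{\F_J}$. If $\Pth\ge P_{\F_0}$, then $\F_0=\G$ is optimal.

In the remaining case, choose $i$ with $P_{\F_i}\le\Pth<P_{\F_{i-1}}$. These two policies differ in exactly one state $q^*$. Lemma~\ref{lemma_mix} gives a randomization $\F$ between them with $P_{\F}=\Pth$. Both are $\theta_i$-sorted, so $P_{\F}+\theta_iL_{\F}=\rho(\theta_i)$. For any $\gamma$ with $P_\gamma\le\Pth$, inequality \eqref{eqn_support} now gives
\begin{align*}
\theta_i(L_\gamma-L_{\F})\ge\Pth-P_\gamma\ge0.
\end{align*}
Since $\theta_i>0$, the policy $\F$ is optimal.

To verify \eqref{eqn_form}, use the thresholds \eqref{eqn_thresholds} of $\F_i$ and put $s^*=s_{\F_i}(q^*)$. For $q>q^*$ we have $s_{\F_i}(q)=s_{\F_{i-1}}(q)\ge s_{\F_{i-1}}(q^*)=s^*+1$. Thus $q^*=q_{\F}(s^*)$, and $\F$ sends $s^*$ or $s^*+1$ packets there. By \eqref{eqn_steps}, $q_{\F}(0)=0$.
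\end{IEEEproof}

\subsection{The Tradeoff Curve and Further Consequences}
\begin{corollary}
The function $D^*$ is convex and piecewise linear. It is strictly decreasing on $[P_{\F_J},P_{\F_0}]$ and constant afterwards. Over this interval its graph is the polygonal line through $Z_{\F_0},\dots,Z_{\F_J}$, in this order, where points may repeat or be collinear. In particular, every vertex is attained by a deterministic threshold-based policy.
\label{corollary_curve}
\end{corollary}
\begin{IEEEproof}
The backlog $q-s_{\F_i}(q)$ is nondecreasing in both $q$ and $i$. Running the policies on the same arrivals therefore shows that $D_{\F_i}$ is nondecreasing in $i$. The $i$th segment lies on the line $P+\theta_i\alpha AD=\rho(\theta_i)$, which has negative slope, so $P_{\F_i}$ is nonincreasing in $i$. By the proof of Theorem~\ref{theorem_main}, the segments form the graph of $D^*$ over the stated interval. By \eqref{eqn_support}, the whole graph lies on or above each of these lines. Hence $D^*$ is the maximum of $J$ affine functions and the constant $D_{\G}$.
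\end{IEEEproof}

The next corollary recovers \cite[Corollary 2]{chen} and says when the threshold form is forced.

\begin{corollary}
Let $0<\alpha<1$.\newline
1) The policy in Theorem~\ref{theorem_main} can be chosen never to send more than $A$ packets.\newline
2) Suppose that $P_{\F_i}\le\Pth<P_{\F_{i-1}}$ and that $\theta_i$ occurs only once among $\theta_1,\dots,\theta_J$. Then every optimal stationary policy agrees with a policy of the form \eqref{eqn_form} on all states of positive long-run frequency.
\label{corollary_extra}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{proof_extra}.
\end{IEEEproof}

The argument also covers the arrival model of \cite{chen2}.

\begin{corollary}
Theorem~\ref{theorem_main} remains true if the numbers of arriving packets are i.i.d.\ on $\{0,\dots,A\}$ with positive mean, this mean replacing $\alpha A$ in the definition of the delay.
\label{corollary_iid}
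\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{proof_iid}.
\end{IEEEproof}

\section{A Numerical Example}
We work out a case in which two thresholds move at the same price. All values are exact. Let $A=S=4$, $Q=7$, $\alpha=1/2$, and $(P_0,\dots,P_4)=(0,1,3,8,14)$. The power is strictly convex, with $c=(1,2,5,6)$. Substitution in \eqref{eqn_T} confirms that, at $\theta=1$,
\begin{align*}
d=(4,5,6),\qquad m=(1,2,4,5,5,6,6),\qquad\rho(1)=8.
\end{align*}
So every policy satisfies $P+2D\ge8$. In states $0,\dots,7$, the actions with $\Delta(q,s)=0$ are, respectively,
\begin{align*}
0,\quad1,\quad2,\quad2,\quad2\text{ or }3,\quad3,\quad3\text{ or }4,\quad4.
\end{align*}
Table~\ref{table_example} lists the four deterministic policies that use only these actions. States $4$ and $6$ are recurrent under each of them.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\caption{The Four Sorted Merges at $\theta=1$}
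\label{table_example}
\begin{tabular}{cccc}
\toprule
$(s(4),s(6))$ & Stationary law of $q-s$ on $\{0,1,2,3\}$ & $P$ & $D$\\
\midrule
$(3,4)$ & $(2,1,1,0)/4$ & $21/4$ & $11/8$\\
$(2,4)$ & $(1,0,1,0)/2$ & $5$ & $3/2$\\
$(3,3)$ & $(3,2,1,1)/7$ & $5$ & $3/2$\\
$(2,3)$ & $(3,1,2,2)/8$ & $37/8$ & $27/16$\\
\bottomrule
\end{tabular}
\end{table}

By \eqref{eqn_drift}, a stationary policy lies on the line $P+2D=8$ exactly when it uses only the listed actions in states of positive long-run frequency. Every recurrent class that it reaches then contains state $0$. If the policy is deterministic, it therefore agrees with one of the four policies on the recurrent class of that policy. By Corollary~\ref{corollary_curve}, the first and last rows are thus the endpoints of the edge of the tradeoff curve on this line. Any two deterministic stationary policies attaining these neighbouring vertices differ in both state $4$ and state $6$.

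Consequently, the one-state assertion of \cite[Theorem 3 and Corollary 3]{chen} is false if ``vertex'' means a corner. For the tradeoff curve it becomes true when intermediate points, here $(5,3/2)$, are admitted, as Lemma~\ref{lemma_chain} and Corollary~\ref{corollary_curve} show.

The example also shows that \cite[Theorem 4]{chen} has to be read as an existence statement, as in Theorem~\ref{theorem_main}. The policy that tosses a fair coin between the two listed actions in both state $4$ and state $6$ lies on the line, so it is optimal for its own power. Yet it randomizes in two recurrent states.

\section{Conclusion}
We have proved the threshold theorem of \cite{chen} from a single fixed point equation for sorted marginal costs. Sorting gives the thresholds, summing the equation gives optimality, and exchanging neighbours in the list gives the single randomized state. The same list describes the whole tradeoff curve, including the cases in which several thresholds move together. The proof uses independent arrivals and a fixed channel, and we make no claim about the Markovian and fading models of \cite{zhao}.

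\appendices
\section{Proof of Corollary \ref{corollary_extra}}
\label{proof_extra}
1) For a merge $\F$, let $\bar q$ be the largest state with $s_{\F}(\bar q)\le A$. Since $s_{\F}(Q)\ge A$, property \eqref{eqn_steps} gives $s_{\F}(\bar q)=A$. For $q\le\bar q$ it also gives $q-s_{\F}(q)+A\le\bar q$. Thus $\{0,\dots,\bar q\}$ is closed, and it contains the recurrent class, which is the class of $0$. The policy $\min\{s_{\F}(q),A\}$ is allowed, satisfies \eqref{eqn_steps}, and agrees with $\F$ on this set. It therefore attains $Z_{\F}$. Capping all the $\F_i$ in this way preserves part 3) of Lemma~\ref{lemma_chain}, so the proof of Theorem~\ref{theorem_main} applies to the capped policies.

2) Every pair with $d_y(\theta_i)=c_k$ is exchanged at the price $\theta_i$ in Lemma~\ref{lemma_chain}. By assumption there is just one such pair, so $\F_{i-1}$ and $\F_i$ are the only $\theta_i$-sorted merges. At this price, $\Delta(q,s)=0$ means that $c_1,\dots,c_s,d_1,\dots,d_{q-s}$ are $q$ smallest entries of the list. They then form an initial part of a sorted merge, so $s$ equals $s_{\F_{i-1}}(q)$ or $s_{\F_i}(q)$. An optimal policy has the same delay as the one in Theorem~\ref{theorem_main} and no more power, so it attains equality in \eqref{eqn_support} at $\theta_i$. If it is stationary, \eqref{eqn_drift} forces $\Delta=0$ on every state-action pair of positive long-run frequency. On the corresponding states it is thus a randomization between $\F_{i-1}$ and $\F_i$.

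\section{Proof of Corollary \ref{corollary_iid}}
\label{proof_iid}
Let $X$ be the number of packets arriving in a timeslot, let $b$ be its least possible value, and put $\beta=\Pr\{X=b\}$. If $B=0$, then $\G$ is the only policy. If $\beta=1$, the argument of Section II-B applies with $P_b$ in place of $P_A$. Otherwise $b<A\le S$. Replace \eqref{eqn_T} by
\begin{align*}
(T_\theta d)_y=\theta+\E\{m_{y+X}(d)\},
\end{align*}
replace $c_1$ by $c_{b+1}$ in the definition of $\mathcal K$, and require merges to begin with $c_1,\dots,c_{b+1}$.

Since $m_{y+X}\ge m_{b+1}=c_{b+1}$, the map preserves $\mathcal K$. The $y+b$ entries $c_1,\dots,c_{b+1},d_1,\dots,d_{y-1}$ do not exceed $d_y$, so $m_{y+b}$ is unaffected by deleting $d_y,\dots,d_B$. The proof of Lemma~\ref{lemma_fixed} therefore applies with $1-\beta$ in place of $\alpha$. In Theorem~\ref{theorem_relaxed}, summation gives $g(y)=\theta y+\E\{h(y+X)-h(X)\}$, so \eqref{eqn_drift} holds with $\rho(\theta)=\E\{\theta X+h(X)\}$. In Lemma~\ref{lemma_chain}, the first $b+1$ symbols never move, because $d_y(\theta)\ge c_{b+1}+\theta$. The policies to be mixed send at least $\min\{q,b+1\}$ packets, so $Q$ consecutive timeslots with $X=b$ lead to state $b$. This gives the unique stationary distribution needed in Lemma~\ref{lemma_mix}. The proof of Theorem~\ref{theorem_main} is unchanged.

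\end{document}
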